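# How Much Can a Convex Network Learn? The VC Dimension of Input Convex Neural Networks, With and Without Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Input convex neural networks are ReLU networks whose hidden weights are nonnegative. We determine how much this constraint reduces their capacity. Let the networks have $W$ parameters and depth $L$, where $50\le L\le W^{0.99}$. For every margin $\gamma\le W^{-C}$, the largest subset of the unit ball that they shatter with margin $\gamma$ has size
$$\Theta\big(W\min\{L\log W,\ \log(1/\gamma)\}\big).$$
The case $\gamma=0$ shows that their VC dimension has the same order as that of unconstrained ReLU networks, already in the plane. At inverse polynomial margins, by contrast, the dependence on depth disappears, with no assumption on the size of the weights. This fails for unconstrained networks. The lower bound iterates a fold of a parabolic arc. The upper bound views all neurons as starshaped sets with a common center.

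## 1 Introduction

We study the statistical capacity of neural networks that are convex by construction. Amos, Xu and Kolter [2] introduced *input convex neural networks* (ICNNs), in which all weights between hidden units are nonnegative. They are now a standard model for transport potentials, regularizers and control objectives. Experiments by Sivaprasad et al. [14] suggest that the sign constraint also protects against overfitting. The basic question behind this observation is whether the constraint lowers the VC dimension.

For unconstrained ReLU networks with $W$ parameters and depth $L$, Bartlett, Harvey, Liaw and Mehrabian [5] proved that the VC dimension lies between $\Omega(WL\log(W/L))$ and $O(WL\log W)$. The upper bound applies to ICNNs. The lower bound does not, because it uses the bit extraction method of [6], which repeatedly subtracts a computed digit. The best lower bound for ICNNs that we know of is $\Omega(W\log W)$, from intersections of half-spaces [10]. To our knowledge, it has remained open whether depth contributes a factor at all.

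Related work does not decide the question. Hertrich and Loho [12] showed that ICNNs need exponential size for certain convex functions. Polytopes with few vertices were recently shown to have VC dimension far above their number of parameters [18], but membership in such a polytope is decided by a linear program. Margin bounds such as [4] depend on the norms of the weight matrices.

Our proofs have points of contact with the work of Brandenburg and Jochemko [8] on starshaped polyhedral classifiers. They fix a simplicial fan and write each classifier as a nonnegative combination of the coordinates of that fan. Every ray carries one free parameter, and the generators of the rays are shattered. Since this needs no subtraction, an ICNN can imitate it on points in convex position. We use this imitation as a lookup table in the lower bound. Our upper bound shares a second feature with their model: once the center is fixed, the stars depend monotonically on their parameters.

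### 1.1 Our contributions

**Capacity without margin.** We prove that ICNNs have **VC dimension** $\Omega(WL\log(W/L))$. The bound holds for fully connected networks on $\mathbb R^2$ with no skip connections and no negative weights. The dimension cannot be lowered, since convex subsets of the line have VC dimension two.

**Capacity with margin.** We prove that ICNNs of any depth shatter only $O(W\log(W/\gamma))$ points with **margin** $\gamma$. Our construction matches this bound until the depth is exhausted.

**Learning and approximation.** For inputs with a bounded density, the **sample complexity** is nearly linear in $W$ at every depth. We also determine the **approximation rate** of ICNNs for Lipschitz convex functions up to a logarithm.

### 1.2 Limitations

Our results concern the ReLU activation, and we address neither training algorithms nor experiments. The lower bound assumes $L\ge50$ and $\gamma\le W^{-C}$. When $L=W^{1-o(1)}$, the gap between $\log(W/L)$ and $\log W$ in [5] also appears here.

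## 2 Description of the model

Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences. We write $B(x,\gamma)$ for the closed Euclidean ball and $[k]=\{1,\dots,k\}$. We set $\log(1/0)=\infty$.

### 2.1 Input convex networks and margins

**Definition 2.1.** An *ICNN* on $\mathbb R^d$ is a directed acyclic graph of *units*. Unit $u$ computes
$$z_u(x)=\sum_{v\to u}w_{uv}h_v(x)+\text{(an affine function of }x),\qquad h_u=\max\{z_u,0\},$$
where all $w_{uv}\ge0$. The network computes $f=z_{\rm out}$ for a designated output unit.

There is one *parameter* for every bias, every edge between units, and every edge from an input coordinate to a unit. The *depth* of a unit is the largest number of units on a path ending in it. We write $\mathcal N(d,W,L)$ for the ICNNs with at most $W$ parameters whose units have depth at most $L$. We always assume $W\ge\max\{d,2\}$.

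By induction, all $z_u$ and $h_u$ are convex. The network gives $x$ the label $0$ if $f(x)\le0$ and the label $1$ otherwise.

**Definition 2.2.** A network realizes a labeling of $X\subset B(0,1)$ *with margin* $\gamma\ge0$ if, for every $x\in X$, it gives all of $B(x,\gamma)$ the label of $x$. For a class $\mathcal N$ of networks, $\mathrm{VC}_\gamma(\mathcal N)$ is the largest size of a set $X$ all of whose labelings are realized in this way.

The input can be rescaled, so $\mathrm{VC}_0$ is the ordinary VC dimension.

### 2.2 Fans and stars

We recall the model of [8]. Let $\Delta$ be a simplicial fan. A point $x$ in one of its cones is a unique nonnegative combination of the generators of that cone. Collect the coefficients in a vector $[x]^\Delta$, with zeros at all other generators. A positive vector $a$ then defines the *star*
$$\{x:\langle[x]^\Delta,a\rangle\le1\}.$$
At the $j$th generator the inner product equals $a_j$. We will use this as a table with one entry per ray.

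Our fans have their generators on the parabolic arc
$$\mathbf v(s)=\big(1-s^2,\ 1-(1-s)^2\big),\qquad 0\le s\le1 .$$
Let $\Delta_k$ be the subdivision of the positive quadrant by the rays through $\mathbf v(0),\mathbf v(1/k),\dots,\mathbf v(1)$.

## 3 Shattering on a fixed fan

For real $\lambda\ge1$ and an integer $0\le j\le\lambda$, put $p=j/\lambda$ and
$$\beta_{\lambda,j}(x)=\max\Big\{0,\ 1+\lambda^2\big((1-p)x_1+px_2-1+p-p^2\big)\Big\}.$$
This is a single unit whose two weights are nonnegative and sum to $\lambda^2$. For real $t$, let $\|t\|\in[0,1]$ be the distance from $t$ to the nearest even integer.

**Proposition 3.1.**

1. For $s\in[0,1]$ we have $\beta_{\lambda,j}(\mathbf v(s))=\max\{0,1-(\lambda s-j)^2\}$.
2. For an integer $k\geq 1$, the vector $(\beta_{k,j}(x))_j$ equals $[x]^{\Delta_k}$ on the polygonal chain through the generators of $\Delta_k$.
3. The *fold* $F_\lambda=\big(\sum_{j\text{ even}}\beta_{\lambda,j},\ \sum_{j\text{ odd}}\beta_{\lambda,j}\big)$ satisfies $F_\lambda(\mathbf v(s))=\mathbf v(\|\lambda s\|)$ whenever $0\le\lambda s\le\lfloor\lambda\rfloor$.

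Part 2 says that one layer computes the fan coordinates of [8] along the chain. Part 3 says that the same units map the piece of the arc in each cone back onto the whole arc. A fold therefore removes the leading digit of $s$ without a negative weight. Folding is familiar from unconstrained networks [15] and from extended formulations [7]. Here the curvature of the arc replaces the subtraction that those constructions use.

Combining tables and folds, in the manner of [5, 6], gives the lower bound.

**Theorem 3.2.** Let $w\ge20$, $L\ge50$ and $0\le\gamma\le(wL)^{-C}$. Let $\mathcal M$ be the class of fully connected layered networks on $\mathbb R^2$ of width $w$ and depth $L$, with nonnegative weights and no skip connections. Then
$$\mathrm{VC}_\gamma(\mathcal M)\ \ge\ c\,w^2L\,\min\{L\log w,\ \log(1/\gamma)\}.$$

## 4 Geometry of the margin

Each fold in this construction shrinks the margin. We now show that such a loss is unavoidable. The first step is to find a center near which no unit switches, and to remove from every unit its affine part at that center.

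**Proposition 4.1.** Let $f$ be an ICNN with at most $W$ parameters such that $f\le0$ on $B(x_0,\gamma)$, where $\gamma>0$. Put $\rho=\gamma/(3W^3)$. There is a point $o$ of the grid $x_0+\rho\{-3W^2,\dots,3W^2\}^d$ with the following property.

After moving the origin to $o$, every unit splits as $h_u=\ell_u+n_u$, where $\ell_u$ is affine, $n_u\ge0$ and $n_u(0)=0$. With $N_u=\sum_{v\to u}w_{uv}n_v$, each unit has one of the forms
$$n_u=\max\{N_u+\alpha_u,\,0\}\quad(\textit{off}),\qquad\qquad n_u=\max\{N_u,\,\alpha_u\}\quad(\textit{on}).\tag{1}$$
Here $\alpha_u(x)=\langle a_u,x\rangle-b_u$ and $\rho\|a_u\|_\infty\le b_u$. Moreover, $n_{\rm out}=\max\{f,0\}$.

The sublevel sets of all $n_u$ are now starshaped about one center, and they grow when the weights or the $\alpha_u$ decrease. We may therefore round every parameter downward without losing a point labeled $0$. For points labeled $1$, we use the identity
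$$s\,\alpha_u(x)=\alpha_u(sx)+(1-s)b_u .\tag{2}$$
It shows that a single dilation gives slack to all units at once. The slack absorbs rounding errors before later layers can amplify them. Rescaling, rounding and counting were combined in a different way by Rothvoß [13] for extended formulations.

**Theorem 4.2.** Let $X\subset B(0,1)$ consist of $m\ge 1$ points, and let $0<\gamma\le1$. ICNNs with at most $W$ parameters, of arbitrary depth, realize at most $(mW/\gamma)^{CW}$ labelings of $X$ with margin $\gamma$. In particular, for every $L$,
$$\mathrm{VC}_\gamma(\mathcal N(d,W,L))\le CW\log(W/\gamma).$$

The sign constraint is essential. The networks of [5] shatter $\Omega(WL\log(W/L))$ points, each a pair of standard basis vectors. After scaling these into the unit ball, an additional layer that clips every coordinate to $0$ or $1$ gives a constant margin. Clipping requires a negative hidden weight.

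## 5 Capacity, learning and approximation

Together, the two bounds give our main result.

**Theorem 5.1.** Let $2\le d\le W$, $L\ge50$, $W\ge CL$ and $0\le\gamma\le W^{-C}$. Then
$$cW\min\Big\{L\log\frac WL,\ \log\frac1\gamma\Big\}\ \le\ \mathrm{VC}_\gamma(\mathcal N(d,W,L))\ \le\ CW\min\Big\{L\log W,\ \log\frac1\gamma\Big\}.$$
In particular, the VC dimension is $\Theta(WL\log W)$ for $L\le W^{0.99}$. With no restriction on the depth, it is $\Theta(W^2)$.

By the standard VC lower bound, distribution-free agnostic learning of ICNNs to small excess error $\varepsilon$ thus needs $\Omega(\varepsilon^{-2}WL\log(W/L))$ examples. A bound on the input density removes the depth.

**Corollary 5.2.** Let $\varepsilon,\delta\in(0,1/2)$. Suppose that the input distribution on $B(0,1)$ has density at most $\Lambda$ times the uniform density, with arbitrary labels. Put $V=W\log(W\Lambda/\varepsilon)$. From
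$$O\big(\varepsilon^{-2}(V\log^2(V/\varepsilon)+\log(1/\delta))\big)$$
examples, one can find a classifier whose error is, with probability at least $1-\delta$, at most $\varepsilon$ above the best error of an ICNN with $W$ parameters. The classifier need not be an ICNN.

The margin bound also limits what depth can do for approximation.

**Corollary 5.3.** Fix $d$. Let $W_d(\varepsilon)$ be the least $W$ such that every $1$-Lipschitz convex function on $B(0,1)$ is uniformly within $\varepsilon$ of an ICNN with at most $W$ parameters. For small $\varepsilon$,
$$c_d\,\frac{\varepsilon^{-d/2}}{\log(1/\varepsilon)}\ \le\ W_d(\varepsilon)\ \le\ C_d\,\varepsilon^{-d/2}.$$

The upper bound is known [3, 9]. Our lower bound uses only functions with bounded second derivatives. Unconstrained ReLU networks approximate these with $\varepsilon^{-d/4-o(1)}$ parameters [17], so the sign constraint roughly squares the required size.

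## 6 Conclusion

In the worst case, input convexity leaves the order of the VC dimension unchanged. Its benefit is one of precision: at margin $\gamma$, an ICNN can use only $O(\log(W/\gamma))$ bits per parameter. We leave open whether the same holds for convex networks with maxout units. Their switching sets need not be convex, so our choice of center does not carry over.

## A Example

The smallest nontrivial fold uses three units:
$$F_2(x)=\big((4x_1-3)_++(4x_2-3)_+,\ \ (2x_1+2x_2-2)_+\big).$$
Starting from $\mathbf v(3/8)$, it produces
$$\left(\tfrac{55}{64},\tfrac{39}{64}\right)\mapsto\left(\tfrac7{16},\tfrac{15}{16}\right)\mapsto\left(\tfrac34,\tfrac34\right)\mapsto(0,1).$$
These images are $\mathbf v(3/4)$, $\mathbf v(1/2)$ and $\mathbf v(1)$. After $D$ folds, the first coordinate is a convex function that alternates between $1$ and $0$ on the generators of $\Delta_{2^D}$.

## B Proofs

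### B.1 Proof of Proposition 3.1

Part 1 follows from the identity
$$(1-p)(1-s^2)+p\big(1-(1-s)^2\big)=1-(s-p)^2-p+p^2 .$$

For part 2, the affine function inside $\beta_{k,j}$ takes the value $1-(i-j)^2$ at the $i$th generator. This is $1$ for $i=j$, is $0$ for $i=j\pm1$, and is negative otherwise. Interpolating along each segment of the chain gives the claim.

For part 3, write $\lambda s=i+t$ with $t\in[0,1]$ and an integer $0\le i<\lfloor\lambda\rfloor$. By part 1, units $i$ and $i+1$ output the two coordinates of $\mathbf v(t)$, and all other units vanish. If $i$ is even, the fold returns $\mathbf v(t)$, and $\|\lambda s\|=t$. If $i$ is odd, it exchanges the coordinates and returns $\mathbf v(1-t)$, and $\|\lambda s\|=1-t$. ∎

### B.2 Proof of Theorem 3.2

Let $k=2^r\ge2$ be the largest power of two with $10k\le w$. Put $M=\lfloor L/50\rfloor$ and $Q=kM$. Fix an integer $1\le D\le M$, to be chosen at the end.

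All hidden values are nonnegative. They can therefore be copied to the next layer, or added, by a unit with weights $1$. A fold takes two layers. For $\lambda\le4k$, its Lipschitz constant in the maximum norm is at most $16k^2(2k+1)\le k^9$.

**The points.** By Bertrand's postulate, there are distinct primes $q_1,\dots,q_4$ between $2Q$ and $32Q$. Put $P=q_1q_2q_3q_4$. For each *address*
$$(i_1,i_2,i_3,i_4)\in[k]\times[k]\times[M]\times[Dr],$$
let $t\in\{0,\dots,P-1\}$ satisfy $t\equiv i_a\pmod{q_a}$ for $a=1,\dots,4$. Its data point is $\frac12\mathbf v(t/(2P))$. This gives $k^2MDr$ distinct points of the unit disk. We double the weights of the first layer to remove the factor $\frac12$.

**Encoding a labeling.** Fix a labeling. For each $(i_1,i_2,i_3)$, split the $Dr$ labels with this prefix into blocks of $r$ bits. Read the blocks as digits $g_1,\dots,g_D\in\{0,\dots,k-1\}$. Define
$$\sigma_{D+1}=0,\qquad \sigma_l=\frac{2g_l+\sigma_{l+1}}{4k}\quad(l=D,\dots,1).$$
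All $\sigma_l$ lie in $[0,1/2]$. Let $T(i_1,i_2,i_3)=\mathbf v(\sigma_1)\in[0,1]^2$.

**Decoding the address.** For each $a$, write $4P/q_a=\lambda k^e$ with $2\le\lambda<2k$ and an integer $e\ge0$. Apply $F_\lambda$ to the input, followed by $e$ copies of $F_k$. Proposition 3.1 applies to the first fold because $\lambda t/(2P)\le\lambda/2\le\lfloor\lambda\rfloor$. Since $\big\|k\|y\|\big\|=\|ky\|$ and $i_a\le Q<q_a/2$, the result is
$$\mathbf v(\|2t/q_a\|)=\mathbf v(2i_a/q_a).$$
We run the four computations in parallel and copy their results forward. In any later layer, applying the unit $\beta_{q_a/2,\,i}$ to the $a$th result gives exactly the indicator $\mathbf 1[i_a=i]$.

**Looking up the table.** For $j=1,\dots,M$ in turn, we use three layers. The first computes $\mathbf 1[i_3=j]$ and the $2k$ indicators of $i_1$ and $i_2$. The second computes, for each $i'\in[k]$ and coordinatewise, the pair
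$$\Big(\sum_{i\in[k]}T(i,i',j)\,\mathbf 1[i_1=i]+\mathbf 1[i_2=i']+\mathbf 1[i_3=j]-2\Big)_+ .$$
The entries of $T$ lie in $[0,1]$, so this pair equals $T(i_1,i_2,i_3)$ if $(i',j)=(i_2,i_3)$ and vanishes otherwise. The third layer adds these pairs to a running total. After the last round, the total is $\mathbf v(\sigma_1)$.

**Reading the label.** For $l=1,\dots,D$ in turn, apply $F_{4k}$ to $\mathbf v(\sigma_l)$. The result is $\mathbf v(\sigma_{l+1})$. In the first layer of this fold, the only nonzero unit of even index is $\beta_{4k,2g_l}$. Its value is $1-\sigma_{l+1}^2\in[3/4,1]$.

In that layer we also compute $\mathbf 1[i_4=(l-1)r+b]$ for $b\in[r]$. In the second layer we compute
$$R_{l,b}=\Big(\sum_{g:\ \text{bit }b\text{ of }g\text{ is }1}\beta_{4k,2g}+\mathbf 1[i_4=(l-1)r+b]-1\Big)_+,$$
where $g$ ranges over $\{0,\dots,k-1\}$. This unit vanishes unless $i_4=(l-1)r+b$ and the label of the point is $1$. In that case it is at least $3/4$. Using a running total, we output
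$$f=\sum_{l,b}R_{l,b}-\tfrac12 .$$
Thus $f\ge1/4$ at points labeled $1$, and $f=-1/2$ at points labeled $0$.

**Size.** All weights are nonnegative. The three phases have widths at most $8k+4$, $2k+11$ and $5k+4$, each at most $10k$. From $k^e\le2^{17}k^3M^3$ we get $e\le20+3\log_2M$. The depth is therefore at most
$$2(21+3\log_2M)+3M+2D+1\le50M\le L .$$
After padding with copies and zero weights, the network lies in $\mathcal M$.

**Margin.** The decoded pairs have Lipschitz constant at most $k^{9(e+1)}\le Q^C$. Each indicator is computed directly from one of them, so it is also $Q^C$-Lipschitz. The table output is a sum of $kM$ pairs, each formed from $k+2$ indicators with weights at most $1$. It is again $Q^C$-Lipschitz. Each of the last $D$ folds costs a factor of at most $k^9$, and $f$ is a sum of $Dr\le Q$ reading units.

Hence $f$ is $Q^Ck^{9D}$-Lipschitz. For an absolute constant $C_1$, the labeling is realized with every margin $\gamma\le Q^{-C_1}k^{-9D}$. Choose
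$$D=\min\Big\{M,\ \Big\lfloor\frac{\log(1/\gamma)}{18\log k}\Big\rfloor\Big\}.$$
Then $k^{-9D}\ge\sqrt\gamma$. If the constant in the theorem is large enough, then also $D\ge1$ and $Q^{-C_1}\ge\sqrt\gamma$. So all $k^2MDr$ points are shattered with margin $\gamma$. Finally, $k^2M\ge cw^2L$ and $Dr\ge c\min\{L\log w,\log(1/\gamma)\}$. ∎

### B.3 Proof of Proposition 4.1

The grid has $K=6W^2+1$ points per side, and there are at most $W$ units. Each set $\{z_u\le0\}$ is convex, so membership in it changes at most twice along a grid line. Hence at most $2WdK^{d-1}$ grid edges carry a change for some unit. At most $2dK^{d-1}$ grid points lie on the boundary of the grid. Since $4Wd+2d<K$, some interior grid point $o$ meets none of these edges.

Move the origin to $o$, and let $Z=\{0,\pm\rho e_1,\dots,\pm\rho e_d\}$. For each unit, either $z_u\le0$ on $Z$, in which case we call it off, or $z_u>0$ on $Z$, in which case we call it on.

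We construct the splitting by induction on depth, and show also that $n_u=0$ on $Z$. The splittings of the predecessors give $z_u=N_u+A_u$, where $A_u$ is affine, $N_u\ge0$, and $N_u=0$ on $Z$.

- If $u$ is off, put $\ell_u=0$ and $\alpha_u=A_u$.
- If $u$ is on, put $\ell_u=A_u$ and $\alpha_u=-A_u$.

In both cases $n_u=h_u-\ell_u$ has the form (1), and $\alpha_u\le0$ on $Z$. It follows that $n_u\ge0$, that $n_u=0$ on $Z$, and that $\rho\|a_u\|_\infty\le b_u$. The grid lies in $B(x_0,\gamma)$, so the output unit is off. ∎

### B.4 Proof of Theorem 4.2

It suffices to count nonconstant labelings. Let $f$ realize one with margin $\gamma$. Apply Proposition 4.1 at a point $x_0$ labeled $0$, and move the origin to $o$. Then $X\subset B(0,3)$. Put
$$\gamma'=\frac\gamma3,\qquad \kappa=1+\frac{3d}{\rho},\qquad \eta=\frac{\gamma'}{2W\kappa},\qquad H=\frac{2m}{\gamma'},\qquad \xi=\frac{\eta}{8Wm}.$$
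We have $|\alpha_u|\le\kappa b_u$ on $B(0,3)$. The numbers $\kappa$, $H$ and $1/\xi$ are at most $(mW/\gamma)^C$.

**Rescaling.** Let $X_1$ be the set of points labeled $1$. By the margin assumption,
$$\tau=\min_{x\in X_1}f((1-\gamma')x)>0 .$$
Since $f(0)\le0$, every $x\in X_1$ has a multiple $y_x=s_xx$ with $0<s_x\le1-\gamma'$ and $f(y_x)=\tau$. Let $\mu_u$ be the average of $n_u(y_x)$ over $x\in X_1$.

From now on we work only with the recursion (1). Delete all units with $\mu_u=0$. This changes no value at the points $y_x$, and it can only decrease the remaining $n_u$ elsewhere. Then replace
$$n_u\to n_u/\mu_u,\qquad \alpha_u\to\alpha_u/\mu_u,\qquad w_{uv}\to w_{uv}\mu_v/\mu_u ,$$
and keep the old names. The recursion (1) and the bound $|\alpha_u|\le\kappa b_u$ still hold.

Every $n_u$ now has average $1$, so $0\le n_u(y_x)\le m$. The output equals $1$ at every $y_x$ and vanishes at the points labeled $0$. The sum $S_u=\sum_vw_{uv}$ is the average of $N_u(y_x)$. By (1),
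$$S_u\le1\ \text{ if $u$ is on},\qquad\qquad S_u\le1+\kappa b_u\ \text{ if $u$ is off}.\tag{3}$$

**Rounding.** Let $\theta_u=\min\{1,H/b_u\}$, with $\theta_u=1$ if $b_u=0$. Either $\theta_u=1$ or $\theta_u\gamma'b_u/2=m$. Hence
$$\theta_u\big(t+\gamma'b_u/2\big)\ge t\qquad\text{for all }t\in[0,m].\tag{4}$$
Multiply $\alpha_u$ by $\theta_u$. If $u$ is off, multiply its incoming weights by $\theta_u$ as well. By (3), all resulting weights and affine coefficients have absolute value at most $1+\kappa H$.

Round each of them down to a multiple of $\xi$, and subtract a further $3d\xi$ from each affine function. This gives weights $\tilde w_{uv}\ge0$ and affine functions $\tilde\alpha_u$ with
$$\theta_u\alpha_u-7W\xi\le\tilde\alpha_u\le\theta_u\alpha_u\quad\text{on }B(0,3).$$
Let $\tilde N_u$ and $\tilde n_u$ be defined by (1) with the rounded parameters. We show that $\tilde n_{\rm out}$ determines the labeling.

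**Points labeled 0.** By induction, $0\le\tilde n_u\le n_u$ on $B(0,3)$. For an off unit, this follows from $\tilde N_u+\tilde\alpha_u\le\theta_u(N_u+\alpha_u)$. For an on unit, it follows from $\tilde N_u\le N_u$ and $\tilde\alpha_u\le\max\{\alpha_u,0\}\le n_u$. Thus $\tilde n_{\rm out}$ vanishes at the points labeled $0$.

**Points labeled 1.** Fix $x\in X_1$, and write $s=s_x$ and $y=y_x$. We claim that every unit of depth at most $j\le W$ satisfies
$$s\,\tilde n_u(x)\ge n_u(y)-j\eta .\tag{5}$$
We use induction on $j$. For $j=1$ the sums over predecessors below are empty. The rounding at one unit costs at most $Wm\xi+7W\xi\le\eta$.

Let $u$ be off. We may assume $n_u(y)=N_u(y)+\alpha_u(y)>0$, since otherwise (5) is trivial. Then
$$\begin{aligned}
s\,\tilde n_u(x)&\ge\sum_v\tilde w_{uv}\big(n_v(y)-(j-1)\eta\big)+s\,\tilde\alpha_u(x)\\
&\ge\theta_u\big(N_u(y)-(j-1)\eta S_u+s\,\alpha_u(x)\big)-\eta\\
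&\ge\theta_u\big(n_u(y)+\gamma'b_u-(j-1)\eta(1+\kappa b_u)\big)-\eta\\
&\ge\theta_u\big(n_u(y)+\gamma'b_u/2\big)-j\eta .
\end{aligned}$$
The third line uses (2) and (3). The fourth uses $W\eta\kappa=\gamma'/2$. Now (4) gives (5).

Let $u$ be on. Since $S_u\le1$, the same estimate for the weighted sum gives $s\tilde N_u(x)\ge N_u(y)-j\eta$. This proves (5) if $n_u(y)=N_u(y)$. Otherwise $n_u(y)=\alpha_u(y)$, and (2) and (4) give
$$s\,\tilde\alpha_u(x)\ge\theta_u\big(n_u(y)+\gamma'b_u\big)-\eta\ge n_u(y)-\eta .$$
This proves the claim. At the output it yields $s\,\tilde n_{\rm out}(x)\ge1-W\eta>0$.

**Counting.** It remains to count the rounded networks. There are at most $W^{CW}$ graphs, at most $m(6W^2+1)^d$ centers, and at most $3^W$ ways to mark the units as on, off or deleted. Fix these choices.

The recursion in B.3 expresses the coefficients of the original $\alpha_u$ as polynomials of degree at most $W$ in the parameters of $f$. Treat $\mu_u$, $1/\mu_u$ and $\theta_u$ as three further independent variables for each remaining unit. Every number that we rounded is then a polynomial of degree at most $W+3$ in at most $4W$ variables.

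There are at most $W+(d+1)W$ such polynomials. Their rounded values are determined by comparing them with the multiples of $\xi$ in $[-2-\kappa H,\,2+\kappa H]$. In total, these are at most $(mW/\gamma)^C$ comparisons.

By Warren's theorem [16], in the form given in [11], any $J$ polynomials of degree at most $q$ in $\nu$ variables have at most $(CqJ)^\nu$ sign vectors in $\{-,0,+\}^J$. So there are at most $(mW/\gamma)^{CW}$ rounded networks, and hence at most that many labelings. If $X$ is shattered, then $2^m\le(mW/\gamma)^{CW}$, which implies $m\le CW\log(W/\gamma)$. ∎

### B.5 Proof of Theorem 5.1

For the lower bound, apply Theorem 3.2 with $w=\lfloor\frac12\sqrt{W/L}\rfloor$, using only the first two input coordinates. These networks have at most $(w^2+w)L\le W$ parameters. Since $W\ge CL$, we have $w\ge20$, $w^2L\ge cW$ and $\log w\ge c\log(W/L)$.

For the upper bound, Theorem 4.2 gives $CW\log(1/\gamma)$ when $0<\gamma\le1/W$. Also $\mathrm{VC}_\gamma\le\mathrm{VC}_0$. By [5], ReLU networks on a fixed graph have VC dimension at most $V=C\min\{WL\log W,W^2\}$. There are at most $W^{CW}$ graphs. By the Sauer–Shelah lemma, a shattered set of size $m\ge V$ satisfies
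$$2^m\le W^{CW}(em/V)^V,$$
so $m\le CV$. For unrestricted depth, the lower bound $cW^2$ follows by taking $L=\lfloor W/C\rfloor$. ∎

### B.6 Proof of Corollary 5.2

Put $\gamma=\varepsilon/(12d\Lambda)$. Associate with each network the partial classifier that is defined at $x$ exactly when the label is constant on $B(x,\gamma)$. By Theorem 4.2, this partial concept class has VC dimension $O(V)$.

We use the agnostic learning theorem of [1]. For a partial concept class of VC dimension $O(V)$, the stated number of examples suffices, with probability $1-\delta$, to come within $\varepsilon/2$ of the best error in the class. Here an undefined value counts as an error.

It remains to bound the probability of an undefined value. If the partial classifier of $f$ is undefined at $x\in B(0,1)$, then $x$ is within $\gamma$ of the boundary of the convex set $\{f\le0\}\cap B(0,1+\gamma)$. The inner and outer parallel bodies of this set, up to distance $\gamma$, are convex subsets of $B(0,1+2\gamma)$. Their surface areas are therefore at most that of this ball. By the coarea formula, the undefined points fill at most a fraction
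$$2\gamma d(1+2\gamma)^{d-1}\le6\gamma d$$
of the unit ball. Their probability is at most $6\gamma d\Lambda=\varepsilon/2$. ∎

### B.7 Proof of Corollary 5.3

Every $1$-Lipschitz convex function on the ball is within $\varepsilon$ of a maximum of $O_d(\varepsilon^{-d/2})$ affine functions [3]. As observed in [9], repeated use of $\max\{g,\ell\}=\ell+(g-\ell)_+$ computes such a maximum with $O(d)$ parameters per affine function. This gives the upper bound.

For the lower bound, fix a smooth function $\varphi$ supported in $B(0,1/2)$ with $\varphi(0)=1$. Let $h=A\sqrt\varepsilon$, where $A$ is a large constant depending on $d$. Let $x_1,\dots,x_m$ be the points of $h\mathbb Z^d$ in $B(0,1/2)$, so $m\ge c_d\varepsilon^{-d/2}$. For $\sigma\in\{-1,1\}^m$, put
$$g_\sigma(x)=\frac{|x|^2}4+4\varepsilon\sum_{i=1}^m\sigma_i\,\varphi\Big(\frac{x-x_i}h\Big).$$
The second term has Hessian $O_d(A^{-2})$ and gradient $O_d(\sqrt\varepsilon)$. For large $A$ and small $\varepsilon$, every $g_\sigma$ is therefore convex and $1$-Lipschitz on the unit ball.

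Let $f_\sigma$ be an ICNN with at most $W$ parameters that is within $\varepsilon$ of $g_\sigma$. Then $(x,t)\mapsto f_\sigma(x)-t$ is an ICNN on $\mathbb R^{d+1}$ with at most $W+1$ parameters. On the ball of radius $\varepsilon$ around $(x_i,|x_i|^2/4)$, its value is within $3\varepsilon$ of $4\varepsilon\sigma_i$. These $m$ points are thus shattered with margin $\varepsilon$.

With $W'=W+d+1$, Theorem 4.2 gives $m\le CW'\log(W'/\varepsilon)$, and the lower bound follows. ∎
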